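# Downgrading the 1-center without upper bounds: five vertices suffice for large budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the downgrading 1-center problem an adversary spends a budget on raising vertex weights so that the optimal 1-center value becomes as large as possible. Gassner showed that two changed weights suffice on a tree and that the problem is strongly $\mathcal{NP}$-hard on general graphs. We ask how many weights have to be changed on a general graph. Suppose first that the increases have no individual upper bounds. If the initial weights are zero, or if the budget is large enough, then on every graph some optimal solution changes at most five weights. The number five is best possible, and these cases are solvable in polynomial time. For arbitrary initial weights and budgets, $\mathcal O(1/\varepsilon)$ changes achieve a fraction $1-\varepsilon$ of the optimum. This gives an approximation scheme whose exponent has optimal order under the Exponential Time Hypothesis. If upper bounds are present, two changes achieve half of the optimum, and achieving more is $\mathcal{NP}$-hard. For the $p$-center without upper bounds and initial weights, $3p+2$ changes suffice and $2p+1$ can be necessary.

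**Keywords:** location problem, vertex center, downgrading, network modification, Helly-type theorem, approximation scheme, complexity.

## 1 Introduction

Downgrading problems measure how vulnerable a location model is to a change of its data. An adversary first raises the weights of some customers at a cost. A planner then places a facility so that the largest weighted distance is minimal. The adversary wants this distance to be large.

Gassner [7] introduced this problem for the 1-center and solved it on trees by means of a structural fact: a lower bound on the 1-center value of a tree is always certified by two vertices. Hence the adversary changes only two weights. She also observed that on other graphs such a certificate may need every vertex, and she proved strong $\mathcal{NP}$-hardness.

That observation concerns certificates for given weights. The adversary, however, chooses the weights, and might always prefer weights with a small certificate. We therefore ask: *how many weights does the adversary have to change on an arbitrary graph?* The hard instances of [7] have initial weights zero and an upper bound on each increase. We show that once the bounds are removed from such instances, the answer is five, whatever the graph and the costs are.

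### 1.1 Related Problems

The closest earlier work is [7]. Later papers on modified center problems treat other operations, such as shortening the edges of a tree (Sepasian [13]), upgrading connections or facilities (Anton-Sanchez, Landete and Saldanha-da-Gama [2]) and deleting edges or vertices (Bazgan, Toubaline and Vanderpooten [3]). We know of no earlier approximation result for the problem of [7] on general graphs, and of no bound on the number of changed weights there.

Small certificates for fixed data have been studied separately. Dragan, Ducoffe, Habib and Viennot [6] relate minimum radius certificates to set cover and find certificates of constant size in Helly graphs. Bourneuf and Pilipczuk [4] and Kluk et al. [10] obtain approximate coresets for furthest neighbors in minor-free and planar metrics. Their size depends only on the accuracy and the graph class, whereas general metrics can require linear size. Adiprasito, Bárány, Mustafa and Terpai [1] prove approximate Helly theorems in Euclidean space that do not depend on the dimension. Our bound of five is exact and holds in every finite metric space. It applies to cheapest certificates only.

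Three ingredients are borrowed. Lemma 2.1 is the greedy argument for weighted centers of Plesník [12]. Forming clusters around the cheapest remaining vertex, as in Subsection 4.1, is a standard device in facility location (Shmoys, Tardos and Aardal [14]). Our reductions refine the reduction from total domination in [7].

### 1.2 Organization and contribution of this paper

Let $G=(V,E)$ be a connected graph with positive edge lengths and shortest distances $d$, and let $1\le p<|V|$. The $p$-center value of a weight vector $W\ge0$ is

$$z(W)=\min_{X\subseteq V,\ |X|=p}\ \max_{v\in V}\ W_v\,d(v,X).$$

An instance of the downgrading problem also has initial weights $w_v\ge0$, costs $c_v>0$, bounds $u_v\in[0,\infty]$ and a budget $B>0$. The task is to attain

$$\mathrm{OPT}=\max\Big\{z(w+\delta)\ \Big|\ \sum_{v\in V}c_v\delta_v\le B,\ \ 0\le\delta_v\le u_v\text{ for all }v\Big\}.$$

For $p=1$ this is the problem Down1Center of [7]. We call $z(w+\delta)$ the *value* of $\delta$, and say that $\delta$ *changes* $v$ if $\delta_v>0$. The instance is *unbounded* if $u_v=\infty$ for all $v$. The largest initial weighted distance is

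$$M=\max_{v,x\in V}w_v\,d(v,x).$$

Section 2 provides two tools. The remaining sections prove the following results.

- **Section 3: unbounded instances, exact solutions.** If $p=1$ and $\mathrm{OPT}\ge21M$, some optimal solution changes at most five weights, and five can be necessary. The condition holds for every budget if $w=0$, and for all sufficiently large budgets otherwise. If $w=0$ and $p$ is arbitrary, $3p+2$ changes suffice and $2p+1$ can be necessary.
- **Section 4: unbounded instances, arbitrary weights and budgets.** Some solution with at most $k$ changes achieves a fraction $1-(2+\sqrt5)(p+1)/(k+1)$ of the optimum. This gives a polynomial time approximation scheme for fixed $p$. For $p=1$ the problem is strongly $\mathcal{NP}$-hard, the error of order $1/k$ is best possible, and under the Exponential Time Hypothesis (ETH) so is the order of the exponent in the running time.
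- **Section 5: instances with bounds.** Some solution with $p+1$ changes achieves $\mathrm{OPT}/2$. For $p=1$ it can be found in quadratic time from the distance matrix, and exceeding $\mathrm{OPT}/2$ is $\mathcal{NP}$-hard.

### 1.3 Notation

We put $n=|V|$. For a vector $q$ and a set $A$ we write $q(A)=\sum_{v\in A}q_v$. Given weights $W$, the *ball of $v$* is the set $\{x\in V\mid W_vd(v,x)<1\}$. It is the open ball of radius $1/W_v$ around $v$, and it equals $V$ if $W_v=0$. By definition,

$$z(W)\ge1\iff\text{no set of $p$ vertices meets all balls.}$$

Running times count arithmetic operations.

## 2 Two facts about the p-center problem

The first lemma replaces the two-vertex certificate of trees, at the loss of a factor of two. Both lemmas allow arbitrary bounds.

**Lemma 2.1** (cf. Plesník [12])**.** *Let $L>0$. If $z(W)\ge L$, there is a set $U$ of $p+1$ vertices with*

$$W_s\,d(s,t)\ge L\qquad\text{for all distinct }s,t\in U.$$

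*Conversely, the existence of such a set implies $z(W)\ge L/2$.*

*Proof.* Let $s_1$ have maximum weight. For $j\le p$, let $s_{j+1}$ have maximum weight among the vertices $v$ with $W_vd(v,\{s_1,\dots,s_j\})\ge L$. Such a vertex exists because $z(W)\ge L$. The candidate sets shrink, so the chosen weights do not increase. For $i<j$ we get $W_{s_i}d(s_i,s_j)\ge W_{s_j}d(s_i,s_j)\ge L$.

Conversely, suppose a vertex $x$ had weighted distance less than $L/2$ from two vertices $s,t\in U$. Then $d(s,t)<L/(2W_s)+L/(2W_t)\le d(s,t)$, which is impossible. So $p$ facilities leave some vertex of $U$ at weighted distance at least $L/2$. □

The second lemma turns a bound on the number of changes into an algorithm.

**Lemma 2.2.** *A best feasible solution among those with at most $k$ changes can be found in $n^{\mathcal O(k+p)}$ time.*

*Proof.* Enumerate all sets $K$ of at most $k$ vertices, together with a number $D_v\in\{d(v,x)\mid x\ne v\}$ for each $v\in K$. There are at most $n^{2k}$ choices. For each choice put $\delta^\lambda_v=\max\{0,\lambda/D_v-w_v\}$ on $K$ and $\delta_v^\lambda=0$ elsewhere. If $K\neq\emptyset$, compute the largest $\lambda$ for which $\delta^\lambda$ is feasible; the cost is monotone and piecewise linear in $\lambda$. Evaluate each resulting solution by trying all sets of $p$ facilities, and return the best one.

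To prove correctness, let $\delta$ be feasible with at most $k$ changes and value $L>0$. Let $K$ consist of the changed vertices $v$ that have weighted distance at least $L$ to some vertex $x$, and let $D_v$ be the least such $d(v,x)$. Then $\delta^L\le\delta$, so $\delta^L$ is feasible. Every weighted distance that is at least $L$ under $\delta$ remains at least $L$ under $\delta^L$. Hence the solution computed for this choice has value at least $L$. □

## 3 Downgrading without upper bounds

Throughout Sections 3 and 4 the instances are unbounded. Then $\mathrm{OPT}>0$, and for the structural arguments we scale the lengths so that $\mathrm{OPT}=1$.

### 3.1 Two exchange arguments

Among the optimal solutions take those of minimum cost $C$, and among these fix one, $\delta$, with the fewest changes. We call it *lean*. A vector $\delta'\ge0$ of value at least $1$ and cost at most $C$ is itself optimal. Therefore:

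$$\text{every }\delta'\ge0\text{ of value at least 1 costs at least }C,\text{ and more than }C\text{ if it has fewer changes than }\delta.\tag{1}$$

Let $S$ be the set of changed vertices and let $W=w+\delta$. For $v\in S$ define

$$r_v=\frac1{W_v},\qquad q_v=c_v\delta_v,\qquad e_v=c_vW_v=\frac{c_v}{r_v},\qquad \varphi_v=\frac{\delta_v}{W_v}=\frac{q_v}{e_v}.$$

Thus $r_v$ is the radius of the ball of $v$, and $q_v$ is the amount spent on $v$. We call $e_v$ the *price* of $v$; it is what the weight $W_v$ would cost if it were bought entirely. The number $\varphi_v$ is the fraction that is actually bought. Note that $q(S)=C$.

The ball of $v\in S$ is not all of $V$, since otherwise $\delta_v$ could be set to zero. So $W_vd(v,x)\ge1$ for some $x$. This gives $w_v/W_v\le w_vd(v,x)\le M$, that is,

$$\varphi_v\ge1-M\qquad\text{for all }v\in S.\tag{2}$$

There are two ways to compete with $\delta$. One ball may be shrunk until it makes other balls superfluous, or the whole solution may be replaced by $p+1$ disjoint balls.

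**Lemma 3.1** (absorption)**.** *Let $s\in S$ and $\emptyset\ne T\subseteq S\setminus\{s\}$. Then*

$$\min_{t\in T}\big(r_t-d(s,t)\big)<\frac{c_s}{e_s+q(T)}<r_s.$$

*Proof.* The second inequality holds because $q(T)>0$. Let $m$ be the minimum on the left. We may assume $m>0$. Put $\varrho=\min\{m,r_s\}$, raise the weight of $s$ to $1/\varrho$, and set $\delta_t=0$ for all $t\in T$.

The new ball of $s$ lies in the old ball of $s$ and, by the triangle inequality, in the old ball of every $t\in T$. A set that meets all new balls therefore meets all old balls, so the new solution has value at least $1$. It has fewer changes and costs $C+c_s/\varrho-e_s-q(T)$. By (1) we get $\varrho<c_s/(e_s+q(T))<r_s$, and hence $\varrho=m$. □

**Lemma 3.2** (packing)**.** *Let $A$ be a set of $p+1$ vertices. Let $\varrho_v>0$ for $v\in A$ satisfy $\varrho_s+\varrho_t\le d(s,t)$ for all distinct $s,t\in A$. Then $\sum_{v\in A}c_v/\varrho_v\ge C$.*

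*Proof.* Increase the initial weight of each $v\in A$ by $1/\varrho_v$. The balls of these $p+1$ vertices become pairwise disjoint, so the value is at least $1$. Now apply (1). □

### 3.2 Five vertices suffice

The two exchanges work against each other. Absorption keeps the changed vertices apart, and vertices that are far apart must be expensive, since otherwise they would give a cheap packing.

**Lemma 3.3.** *Suppose that $M<1$, and that $e_v\le\beta q_v$ for all $v\in S$, where $1\le\beta<2$.*

*(a) Every set $A\subseteq S$ of $p+1$ vertices satisfies $q(A)>\dfrac{2-\beta}{4\beta}\,C$.*

*(b) Some set $U\subseteq S$ of $p+1$ vertices satisfies $q(U)\ge\dfrac{C}{2\beta}$.*

*Proof.* (a) Let $s,t\in S$ be distinct, and put $D=d(s,t)$ and $\mu=q_s/(q_s+q_t)$. Lemma 3.1 gives

$$r_t-D<\frac{e_sr_s}{e_s+q_t}\le\beta\mu\,r_s,\qquad\text{and likewise}\qquad r_s-D<\beta(1-\mu)\,r_t.$$

Substitute each inequality into the other and add the results. We obtain

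$$(r_s+r_t)\big(1-\beta^2\mu(1-\mu)\big)<(2+\beta)D.$$

Since $\mu(1-\mu)\le1/4$, it follows that $\frac{2-\beta}4(r_s+r_t)<D$. All these inequalities are strict, so Lemma 3.2 applies to $A$ with radii $\vartheta r_v$ for some $\vartheta>(2-\beta)/4$. Hence $\beta q(A)\ge e(A)\ge\vartheta C$.

(b) Take $U$ from Lemma 2.1 with $L=1$. Every vertex of $U$ has a weighted distance of at least $1>M$, so $U\subseteq S$. For distinct $s,t\in U$ we have $r_s,r_t\le d(s,t)$. Lemma 3.2 with radii $r_v/2$ gives $2\beta q(U)\ge2e(U)\ge C$. □

Let us first take $w=0$. Then $M=0$ and we may use $\beta=1$. The vertices of $S\setminus U$ receive at most $C/2$ in total, while any $p+1$ of them receive more than $C/4$. So $S\setminus U$ cannot contain two disjoint sets of $p+1$ vertices. Hence $|S|\le(p+1)+(2p+1)$. Together with Lemma 2.2 this proves:

**Theorem 3.4.** *Every unbounded instance with $w=0$ has an optimal solution with at most $3p+2$ changes. For fixed $p$, an optimal solution of such an instance can be found in polynomial time.*

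For $p=1$ this is a Helly-type statement. In any finite metric space with at least two points, consider the families of open balls with empty intersection, and let a ball with center $v$ and radius $r$ cost $c_v/r$. Then some cheapest family has at most five members.

Next we show that the bound of five survives positive initial weights. Let $p=1$ and $M\le1/21$. By (2), Lemma 3.3 applies with $\beta=21/20$. In particular $C>0$, and we scale the costs and the budget so that $C=1$. Then $q(U)\ge10/21$.

Suppose that $|S|\ge6$, and choose four vertices of $S\setminus U$. Let $s$ be one with the smallest coefficient $c_s$. Name the others $t_1,t_2,t_3$ in nonincreasing order of $r_t-d(s,t)$, and put

$$Q_j=q_s+q_{t_1}+\dots+q_{t_j}.$$

Then $Q_3\le11/21$. Fix $j\in\{2,3\}$ and write $t=t_j$. Lemma 3.2 with both radii equal to $d(s,t)/2$ gives $d(s,t)\le2(c_s+c_t)\le4c_t$. Lemma 3.1 with $T=\{t_1,\dots,t_j\}$ gives $r_t-d(s,t)<c_s/Q_j\le c_t/Q_j$. Adding these, we get $r_t<c_t(4+1/Q_j)$, and so

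$$\beta q_t\ge e_t=\frac{c_t}{r_t}>\frac{Q_j}{4Q_j+1}.$$

Consequently

$$Q_{j-1}<g(Q_j),\qquad\text{where}\quad g(Q)=Q\Big(1-\frac1{\beta(4Q+1)}\Big).$$

The function $g$ is increasing for $Q>0$. Therefore $Q_2<g(11/21)=33/91$ and $Q_1<g(33/91)<0.222$. But Lemma 3.3(a) with $A=\{s,t_1\}$ gives $Q_1>19/84>0.226$. This contradiction proves:

**Theorem 3.5.** *Every unbounded instance with $p=1$ and $\mathrm{OPT}\ge21M$ has an optimal solution with at most five changes. An optimal solution of such an instance can be found in polynomial time.*

Adding $B/(c_s+c_t)$ to the weights of two distinct vertices $s,t$ gives a value of at least $B\,d(s,t)/(2c_s+2c_t)$. So the hypothesis holds as soon as $B\ge42M(c_s+c_t)/d(s,t)$ for some pair $s\neq t$.

### 3.3 Five vertices are needed

We construct an instance with $p=1$ and $w=0$ in which no solution with four changes is optimal. Start with a complete graph on five *terminals* $1,\dots,5$ and the following data.

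| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $a_i$ | 9 | 9 | 8 | 8 | 8 |
| $c_i=a_i^2$ | 81 | 81 | 64 | 64 | 64 |
| $r_i$ | 289 | 324 | 460 | 390 | 390 |
| $q_i=c_i/r_i$ is at most | 0.2803 | 0.2500 | 0.1392 | 0.1642 | 0.1642 |

The edge $(i,j)$ has length $d_{ij}=(a_i+a_j)^2\in\{256,289,324\}$. These lengths satisfy the triangle inequality. Put $d_{ii}=0$ and $B=q_1+\dots+q_5$, so that $B<1$.

The numbers are chosen so that neither exchange of Subsection 3.1 pays. For $\varrho\in(0,\infty]$ let

$$T_i(\varrho)=\{t\mid\varrho\le r_t-d_{it}\}.$$

**Lemma 3.6.** *We have $c_i/\varrho\ge q(T_i(\varrho))$. The inequality is strict if $T_i(\varrho)$ contains a terminal other than $i$.*

*Proof.* The claim is clear if $T_i(\varrho)\subseteq\{i\}$. Otherwise $T_i(\varrho)=T_i(m)$ for some $m\ge\varrho$ of the form $m=r_t-d_{it}$ with $t\ne i$. The table lists all positive values of this form.

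| $i$ | $m$ | $T_i(m)$ | $c_i/m$ exceeds | $q(T_i(m))$ is at most |
|---|---|---|---|---|
| 1, 2 | 171 | $\{i,3\}$ | 0.47 | 0.4195 |
| 1, 2 | 101 | $\{i,3,4,5\}$ | 0.80 | 0.7479 |
| 4, 5 | 204 | $\{i,3\}$ | 0.31 | 0.3034 |
| 3, 4, 5 | 134 | $\{3,4,5\}$ | 0.47 | 0.4676 |
| 3, 4, 5 | 35 | $\{2,3,4,5\}$ | 1.80 | 0.7176 |

In every row $c_i/m>q(T_i(m))$. □

We now add vertices at which the planner can escape from every solution that omits a terminal. Let $Y$ be the compact set of vectors $y\in\mathbb R^5_{\ge0}$ that satisfy $\sum_ic_iy_i\le B$ and have at least one zero coordinate. Fix $y\in Y$ and put $\varrho_i=1/y_i\in(0,\infty]$. These radii have two properties.

1. For $i\ne j$ we have $\varrho_i+\varrho_j>d_{ij}$. Indeed, if both radii are finite, the Cauchy–Schwarz inequality gives
$$d_{ij}=(a_i+a_j)^2\le(c_iy_i+c_jy_j)(\varrho_i+\varrho_j)<\varrho_i+\varrho_j.$$

2. Some terminal $t$ satisfies $\varrho_i+d_{it}>r_t$ for all $i$. Otherwise the sets $T_i(\varrho_i)$ cover all terminals. A terminal $j$ with $y_j=0$ has $T_j(\varrho_j)=\emptyset$, so it lies in $T_i(\varrho_i)$ for some $i\neq j$. Lemma 3.6 then gives $\sum_ic_iy_i>\sum_iq(T_i(\varrho_i))\ge B$, a contradiction.

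Hence there is a vector $x$ of five positive rational numbers $x_i<\varrho_i$ such that

$$x_i+x_j>d_{ij}\ \text{ for all }i\ne j,\qquad\text{and}\qquad\min_i\,(x_i+d_{it})>r_t\ \text{ for some }t.\tag{3}$$

The conditions $x_iy_i<1$ are open in $y$. By compactness there is a finite set $F$ of vectors satisfying (3) such that every $y\in Y$ has some $x\in F$ with $x_iy_i<1$ for all $i$.

For each $x\in F$ add a vertex, also called $x$, and join it to each terminal $i$ by an edge of length $x_i$. By the first part of (3), the distances between terminals do not change. Thus $d(x,t)=\min_i(x_i+d_{it})$. Let $\Delta$ be the diameter of the resulting graph. Give every new vertex a cost coefficient larger than $B\Delta$, so that its weighted distances stay below $1$ in every feasible solution.

The solution with $\delta_i=1/r_i$ on the terminals costs $B$ and has value at least $1$:

- terminals $2,\dots,5$ have distance at least $289=r_1$ from terminal 1;
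- terminal 1 has distance $324=r_2$ from terminal 2;
- every new vertex has distance more than $r_t$ from some terminal $t$, by (3).

Now take a feasible solution that leaves some terminal unchanged. Its restriction to the terminals is a vector $y\in Y$. At the corresponding vertex $x\in F$ all weighted distances are less than $1$, so the solution is not optimal.

The solutions that leave some terminal unchanged form a compact set, so their values are bounded away from $1$. Giving every vertex an initial weight $\eta>0$ raises each value by at most $\eta\Delta$. For small $\eta$ the conclusion therefore persists, and $\mathrm{OPT}\ge1\ge21M$.

**Theorem 3.7.** *There are unbounded instances with $p=1$ and $\mathrm{OPT}\ge21M$ in which every optimal solution has at least five changes. Such instances exist both with $w=0$ and with positive initial weights.*

For general $p$ a simpler construction gives a lower bound of the right order.

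**Lemma 3.8.** *For every $p$ there is an unbounded instance with $w=0$ in which every optimal solution has at least $2p+1$ changes.*

*Proof.* Take $2p+1$ terminals and join each pair by its own path of four edges of length $1/4$. Join all pairs of vertices that are still nonadjacent by edges of length $1$. Terminals have cost $1$, all other vertices have cost $2p+2$, and $B=2p+1$.

Give weight $1$ to every terminal. Then each vertex lies in the balls of at most two terminals, so $\mathrm{OPT}\ge1$.

Suppose that a feasible $\delta$ with at most $2p$ changes has value at least $1$. The diameter is $1$, so every vertex with $\delta_v<1$ has the ball $V$. This includes all non-terminals. Let $a$ terminals have $\delta_i\ge2$, and let $b$ terminals have $1\le\delta_i<2$. Any two balls of the second kind share the midpoint of their path. So $a+\lceil b/2\rceil\ge p+1$, while the budget gives $2a+b\le2p+1$.

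It follows that $2a+b=2p+1$, that $b$ is odd, and that these weights are exactly $2$ and $1$. Since $a+b\le2p$, we have $a\ge1$. A ball of radius $1/2$ and a ball of radius $1$ share the vertex of their path at distance $1/4$ from the first center. Hence $a+(b-1)/2=p$ vertices meet all balls, a contradiction. □

## 4 Arbitrary initial weights and budgets

If the initial weights nearly attain the optimum, it can pay to spread many small increases over the graph. We show that the number of substantial increases remains bounded.

### 4.1 An approximation scheme for general graphs

Put $\gamma=2+\sqrt5$. We keep the notation of Subsection 3.1.

**Lemma 4.1.** *A lean solution satisfies*

$$\varphi(S)=\sum_{v\in S}\frac{\delta_v}{w_v+\delta_v}\le\gamma\,(p+1).$$

*Proof.* Let $\theta=1/\gamma=\sqrt5-2$. Then $\theta^2+4\theta=1$, and hence $(1-\theta)^2=2\theta(1+\theta)$.

Partition $S$ into clusters $S_1,\dots,S_h$ as follows. Let $s_i$ be a vertex of lowest price among those not yet assigned. Let $S_i$ consist of all unassigned vertices $t$ with $d(s_i,t)<\theta(r_{s_i}+r_t)$; this includes $s_i$.

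We first bound a single cluster. Write $s=s_i$ and let $t\in S_i\setminus\{s\}$. Lemma 3.1, with $t$ absorbing $s$, gives $r_s-r_t<d(s,t)<\theta(r_s+r_t)$. So $r_t>\frac{1-\theta}{1+\theta}r_s$, and

$$r_t-d(s,t)>(1-\theta)r_t-\theta r_s>\Big(\frac{(1-\theta)^2}{1+\theta}-\theta\Big)r_s=\theta r_s.$$

Now Lemma 3.1 with $T=S_i\setminus\{s\}$ yields $e_s+q(T)\le c_s/(\theta r_s)=\gamma e_s$. This inequality is trivial if $T$ is empty. Every price in $S_i$ is at least $e_s$, so

$$\varphi(S_i)\le\frac{q(S_i)}{e_s}\le\frac{e_s+q(T)}{e_s}\le\gamma.\tag{4}$$

If $h\le p$, we are done. Otherwise put $R=S\setminus(S_1\cup\dots\cup S_p)$ and $e^*=e_{s_{p+1}}$. All prices in $R$ are at least $e^*$. By construction, Lemma 3.2 applies to $s_1,\dots,s_{p+1}$ with radii $\theta r_{s_i}$. Therefore

$$\sum_{i=1}^p\varphi(S_i)\,e_{s_i}+\varphi(R)\,e^*\ \le\ C\ \le\ \gamma\sum_{i=1}^pe_{s_i}+\gamma e^*.$$

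Using (4) and $e_{s_i}\le e^*$, we obtain $\varphi(R)\le\sum_{i=1}^p(\gamma-\varphi(S_i))+\gamma$. This is the claim. □

Keep the $k$ changes with the largest fractions $\varphi_v$ and undo all others. Every undone change has $\varphi_v\le\gamma(p+1)/(k+1)$, and undoing it multiplies the weight of $v$ by $1-\varphi_v$. The function $z$ is monotone and positively homogeneous, so the value drops by at most the same factor.

If $\mathrm{OPT}\ge(1+\varepsilon)M$, then (2) gives $\varphi_v\ge\varepsilon/(1+\varepsilon)$ on all of $S$. In that case Lemma 4.1 bounds $|S|$ itself. With Lemma 2.2 we arrive at:

**Theorem 4.2.** *For every unbounded instance, every integer $k\ge0$ and every $0<\varepsilon\le1$ the following hold.*

*(a) Some feasible solution with at most $k$ changes has value at least $\big(1-\frac{(2+\sqrt5)(p+1)}{k+1}\big)\mathrm{OPT}$.*

*(b) A feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$ can be found in $n^{\mathcal O(p/\varepsilon)}$ time.*

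*(c) If $\mathrm{OPT}\ge(1+\varepsilon)M$, some optimal solution has at most $(2+\sqrt5)(p+1)(1+1/\varepsilon)$ changes, and one can be found in $n^{\mathcal O(p/\varepsilon)}$ time.*

### 4.2 Hardness proof for general graphs

Let $p=1$ and let $H$ be a graph without isolated vertices. A set of vertices is *totally dominating* if every vertex of $H$ has a neighbor in it. The minimum size $\tau$ of such a set is $\mathcal{NP}$-hard to compute [8]. A totally dominating set is dominating. Conversely, adding one neighbor for each member makes a dominating set totally dominating. So $\tau$ is at most twice the domination number.

Let $G_H$ be the complete graph on the vertices of $H$, with length $2$ on the edges of $H$ and length $1$ on all other edges. These lengths are shortest distances. Put $w_v=c_v=1$ for all $v$ and $B=1$.

No weight can exceed $2$, so pairs at distance $1$ have weighted distance at most $2$. For a feasible $\delta$ and $t>0$ it follows that

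$$z(w+\delta)\ge2(1+t)\iff\{v\mid\delta_v\ge t\}\text{ is totally dominating.}\tag{5}$$

The set on the right has at most $1/t$ elements. Spreading the budget evenly over a minimum totally dominating set attains $t=1/\tau$. Hence $\mathrm{OPT}=2(1+1/\tau)$, and the problem is strongly $\mathcal{NP}$-hard.

Suppose that $H$ has a dominating set of size $k$, so that $\tau\le2k$, and let $\varepsilon=1/(6k)$. A solution of value at least $(1-\varepsilon)\mathrm{OPT}$ has value at least

$$2\Big(1-\frac1{6k}\Big)\Big(1+\frac1{2k}\Big)\ge2\Big(1+\frac1{4k}\Big).$$

By (5) it yields a dominating set of size at most $4k$.

Karthik, Laekhanukit and Manurangsi [9] proved that, under ETH, no algorithm with running time $f(k)\,n^{o(k)}$ and computable $f$ finds a dominating set of size at most $4k$ in every graph that has one of size $k$. Isolated vertices belong to every dominating set, so excluding them is no restriction.

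**Theorem 4.3.** *Unbounded Down1Center is strongly $\mathcal{NP}$-hard, even with unit weights, unit costs and edge lengths in $\{1,2\}$. Under ETH, for no computable $f$ can it be approximated within a factor $1-\varepsilon$ in $f(1/\varepsilon)\,n^{o(1/\varepsilon)}$ time.*

The same instances show that parts (a) and (c) of Theorem 4.2 have the right order for $p=1$. Let $H$ be a perfect matching on $m$ vertices. Then $M=2$ and $\mathrm{OPT}=(1+1/m)M$. By (5), every solution with fewer than $m$ changes has value only $2$. So part (c) needs $1/\varepsilon$ changes when $\varepsilon=1/m$. Taking the even number $m\in\{k+1,k+2\}$ shows that $k$ changes cannot guarantee more than a fraction $1-1/(k+3)$.

## 5 Downgrading with upper bounds

Upper bounds can forbid both exchanges of Subsection 3.1. We show that the factor of two in Lemma 2.1 is then the best possible guarantee for the 1-center.

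Let $\delta$ be optimal and assume $\mathrm{OPT}>0$. Take the set $U$ of Lemma 2.1 for the weights $w+\delta$ and $L=\mathrm{OPT}$, and undo all changes outside $U$. By the converse part of that lemma, the value is still at least $\mathrm{OPT}/2$. So Lemma 2.2 with $k=p+1$ finds a solution of at least this value.

For $p=1$ there is a faster way. For each pair $s\ne t$ compute the largest $\lambda$ such that both weights can feasibly be brought to at least $\lambda/d(s,t)$. This takes constant time per pair. By Lemma 2.1 the best pair has $\lambda\ge\mathrm{OPT}$, and its solution has value at least $\lambda/2$.

For the lower bound use $G_H$ again, with $w_v=c_v=1$, $u_v=3$ and $B=3K$. All weights are at most $4$, and $\mathrm{OPT}=8$ if $K\ge\tau$. A weighted distance larger than $4$ requires distance $2$ and an increase larger than $1$. So if $\delta$ has value larger than $4$, then $\{v\mid\delta_v>1\}$ is totally dominating and has fewer than $3K$ elements.

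An algorithm that always exceeds $\mathrm{OPT}/2$, run for $K=1,\dots,n$, would therefore find a dominating set of less than six times the minimum size. Approximating minimum dominating set within any constant factor is $\mathcal{NP}$-hard; see Dinur and Steurer [5] and, for the equivalence with set cover, Paz and Moran [11].

Finally, let $H$ be a perfect matching and $K=n$. Then $\mathrm{OPT}=8$, while every solution that leaves even one weight unchanged has value at most $4$.

**Theorem 5.1.** *For arbitrary bounds, a feasible solution with at most $p+1$ changes and value at least $\mathrm{OPT}/2$ can be found in $n^{\mathcal O(p)}$ time. For $p=1$ the following hold.*

*(a) Such a solution can be found in $\mathcal O(n^2)$ time from the distance matrix.*

*(b) Finding a solution of value larger than $\mathrm{OPT}/2$ is $\mathcal{NP}$-hard, even with unit weights, unit costs, equal bounds and edge lengths in $\{1,2\}$.*

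*(c) For every even $n$ there is an instance in which exceeding $\mathrm{OPT}/2$ requires changing all $n$ weights.*

## 6 Conclusion

On general graphs the difficulty of Down1Center depends on how freely the adversary can concentrate the budget. Without upper bounds, and with zero initial weights or a large budget, five changes suffice and five can be necessary. Without upper bounds but with arbitrary weights and budgets, $\Theta(1/\varepsilon)$ changes are needed in the worst case for accuracy $\varepsilon$. With upper bounds, the best polynomial time guarantee is one half unless $\mathcal P=\mathcal{NP}$.

Several questions remain open. For $p\ge2$, unbounded instances and $w=0$, the worst-case number of changes is only located between $2p+1$ and $3p+2$. We do not claim that the constants $21$ and $2+\sqrt5$ are best possible. The exact algorithm behind Theorem 3.5 is an enumeration of high degree, and a faster one would be of interest. Finally, our algorithms are polynomial only for fixed $p$, and we do not know whether the guarantee of one half can be kept when $p$ is part of the input.
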